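# Tilt and Learn: Square-Root Regret Beyond Weighted Sums in Multi-Objective Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reaching a whole Pareto front requires nonlinear scalarizations, yet under full-bandit feedback the standard regret guarantees stop at weighted sums. Singh et al. (2026) state a bound of $O(d\sqrt{T\log T})$ per subproblem for any scalarization. We show that it fails for the Tchebycheff scalarization, even with additive objectives, and we prove guarantees that replace it. Suppose each of $m$ objectives is a sum over overlapping subproblems, with $D$ parameters in total. For every convex scalarization with $p$ linear pieces, and all but a small fraction of augmentation terms, regret $\tilde O_p(D^{(p+1)/2}\sqrt T)$ is attainable on every feasible set. Regret $\Omega_p(D^{p/2}\sqrt T)$ is unavoidable. If Tchebycheff weights are redrawn in each round, regret against the best solution for the current weights drops to $\tilde O(\mathrm{poly}(m)\,D\sqrt T)$, which is optimal in $D$ and $T$ up to logarithms. Neither upper bound has a coordination term for overlap.

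## 1 Introduction

Multi-objective combinatorial optimization (MOCO) asks for good trade-offs among exponentially many discrete solutions. When evaluations are costly, a trade-off is usually encoded as one scalar score, and the search is guided by noisy observations of that score. Weighted sums are the simplest scores, but they miss the non-convex parts of the Pareto front. The Tchebycheff score, a weighted maximum of the objectives, reaches all of it.

Singh et al. (2026) cast this problem as online learning over $n$ positions split into $K$ subproblems of size $d$. Their main result (Theorem 5.2 and Corollary 5.3) bounds the regret per subproblem by $O(d\sqrt{T\log T})$, plus coordination and refinement terms. The statement places no restriction on the scalarization. The proof, however, adds up position-wise regrets, and its UCB part invokes a local additivity condition (their Assumption A.5′). A weighted sum of additive objectives is additive, but a maximum of the same objectives is not.

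The obstacle is that a scalar observation does not say *which* objective attained the maximum. We overcome it with two kinds of small perturbation, or tilt. A generic linear term in the score prevents inactive objectives from amplifying noise. A slight mismatch between the weights used for planning and for scoring exposes the active objective.

**Contributions.**

- For a single trade-off, we prove $\sqrt T$ regret for convex piecewise-linear scalarizations with generic augmentation. It is polynomial in $D$ for a fixed number of pieces (Corollary 5.2). Feasible sets, overlaps and interactions within subproblems are arbitrary, and the learner need not know the scalarization.
- For a sweep over all Tchebycheff weights, we prove regret linear in $D$ and polynomial in $m$ (Theorem 5.3). For additive objectives with fixed $m$ and alphabet size, this is $\tilde O(d\sqrt T)$ per subproblem, for the entire front at once.
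- We prove a lower bound whose dependence on $D$ is within $\sqrt D$ of the first result (Theorem 5.4). It also refutes the bound of Singh et al. as stated.

## 2 Related Work

**Combinatorial and Linear Bandits.** A weighted sum of decomposable objectives is a linear bandit. Its regret is $\tilde O(D\sqrt T)$ (Abbasi-Yadkori et al., 2011), and efficient near-optimal algorithms exist for path-structured domains (Maiti et al., 2025). This is the case $p=1$ below, where we claim nothing new.

**Multi-Objective Bandits.** Augmented Tchebycheff scores go back to Steuer and Choo (1983), and ParEGO redraws their weights in every round (Knowles, 2006). The regret bounds of Paria et al. (2019) and Golovin and Zhang (2020) for random scalarizations assume that every objective is observed. So do the graph-structured bounds of Cortes et al. (2026). We observe one number per round.

**Nonlinear Bandits.** Bandit convex optimization (Agarwal et al., 2011) queries a convex domain, which a discrete feasible set does not provide. Minimizing a *concave* function with two linear pieces can already take exponentially many samples (Dong et al., 2021).

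**Closest Techniques.** We use the confidence sets and counting method of Russo and Van Roy (2013). Multiplying residuals, to turn "one of them vanishes" into a linear constraint, comes from TensorPlan (Weisz et al., 2021). Here that device alone gives regret $T^{1-1/(2p)}$ (Corollary 5.2(b)), and our contribution is to bring the exponent to $1/2$. The genericity argument is in the spirit of isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006). Both tilts use the stability of a smooth distribution under small shifts, as in Kalai and Vempala (2005).

## 3 Preliminaries

**Problem Statement.** We minimize $\mathbf f=(f_1,\dots,f_m)$ over a nonempty set $\mathcal X\subseteq[A]^n$, such as a set of tours or packings. Subproblems $S_1,\dots,S_K\subseteq[n]$ have size at most $d$ and may overlap. Define
$$V=\Big\{x\mapsto\sum_{k=1}^K\psi_k(x_{S_k})\ :\ \psi_k\text{ arbitrary}\Big\},\qquad D=\dim V\le KA^d .$$
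For objectives that are additive over positions, singletons can serve as subproblems, so $D\le nA$. The proofs use only that $V$ is a known $D$-dimensional space of functions on $\mathcal X$ that contains the constants.

**Scalarization.** A scalarization $\phi:\mathbb R^m\to\mathbb R$ turns $\mathbf f(x)$ into a loss. The Tchebycheff scalarization is $\max_iw_i(f_i(x)-z_i)$, where $w$ lies in the simplex and $z$ is a reference point below the objective values. Its *augmented* form adds a small linear term $\langle\lambda,\mathbf f(x)\rangle$.

Throughout, $T\ge2$, and $C$ denotes universal constants.

## 4 The Tilt and Learn Algorithm

### 4.1 Online Learning Formulation

In round $t$ the learner picks $x_t\in\mathcal X$ and sees only $y_t$, its loss plus noise $\zeta_t$. We assume $|\zeta_t|\le1$, and that $\zeta_t$ has mean zero given everything that precedes it.

**Definition 4.1 (Assumptions).**

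- **B.1 (Decomposable Objectives)** Each $f_i$ lies in $V$.
- **B.2 (Bounded Range)** Each $f_i$ takes values in $[0,1]$.
- **B.3 (Convex Pieces)** $\phi(y)=\max_{j\le p}(\langle a_j,y\rangle+b_j)$, with $\|a_j\|_1\le1$ and $|b_j|\le1$.

Weighted sums have $p=1$, and Tchebycheff scores have $p=m$. The scalarized loss itself need not decompose. We study two protocols.

**Single trade-off.** This is the protocol of Singh et al. The loss is fixed:
$$\ell(x)=\phi(\mathbf f(x))+\langle\lambda,\mathbf f(x)\rangle,\qquad\lambda\in[0,\rho]^m,\quad\rho\le1/m .$$
The regret is $R(T)=\sum_t(\ell(x_t)-\min\ell)$.

**Pareto sweep.** Let $m\ge2$. Place the reference point at the origin, and suppose it is strictly below the objectives: $f_i\ge\alpha$ for a known $\alpha>0$. Before each round, fresh weights $w_t\sim\nu$ are revealed. Here $\nu$ is a known Dirichlet law whose parameters are at least $1$ and sum to $M$. The uniform law has $M=m$. The loss and regret are
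$$\ell_{w}(x)=\max_iw_if_i(x),\qquad R_{\rm front}(T)=\sum_t\big(\ell_{w_t}(x_t)-\min\ell_{w_t}\big).$$

### 4.2 Algorithm Overview

Both versions of the algorithm fit tuples $h=(h_1,\dots,h_p)$, called models.

- For a single trade-off, $\mathcal H=\{h\in V^p:|h_j|\le3\}$, and $h$ predicts $\ell_h=\max_jh_j$. The true model is $h^*_j=\langle a_j+\lambda,\mathbf f\rangle+b_j$.
- For a sweep, $p=m$ and $\mathcal H=\{h\in V^m:\alpha\le h_j\le1\}$. At weights $w$, the model $h$ predicts $\ell_{w,h}=\max_jw_jh_j$. The true model is $h^*=\mathbf f$.

Let $L_t(h)$ be the sum of squared differences between $y_s$ and the prediction of $h$ for round $s$, over $s<t$. The confidence sets are
$$\mathcal C_t=\big\{h\in\mathcal H:\ L_s(h)\le\min_{\mathcal H}L_s+\beta\ \text{ for all }s\le t\big\},\qquad\beta=300\,pD\log(7T).$$

#### 4.2.1 Slack Regularity

For a single trade-off, the *slack* of piece $j$ at $x$ is $\sigma_j^h(x)=\ell_h(x)-h_j(x)\in[0,6]$.

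**Definition 4.2 (Regular Models).** Let $\tau,\varepsilon\in(0,1]$. A pair $(h,x)$ is *$(\tau,\varepsilon)$-regular* if $x$ minimizes $\ell_h$ and
$$\sigma^h_j(x')\le2\sigma_j^h(x)+\frac{\ell_h(x')-\ell_h(x)+\varepsilon}{\tau}\qquad\text{for all }x'\in\mathcal X,\ j\le p. \tag{1}$$
A model is regular if it belongs to a regular pair.

In words, no nearly optimal solution has much more slack than the optimum. Most augmentations enforce this, whatever the objectives are.

**Proposition 4.3 (Generic Regularity).** *Fix $\mathbf f$ and $\phi$ satisfying B.1–B.3, and let $\rho>0$ and $\tau<1$. If $\lambda$ is uniform on $[0,\rho]^m$, then $h^*$ fails to be $(\tau,\varepsilon)$-regular with probability at most $3p\tau\rho^{-1}\log_2(1+6/\varepsilon)$.*

> **Algorithm 1 (Single trade-off).** Given $\tau$ and $\varepsilon$, in each round $t$:
> 1. Among regular pairs $(h,x)$ with $h\in\mathcal C_t$, choose $(h^t,x_t)$ minimizing $\ell_h(x)$. If there is none, choose any $x_t$.
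> 2. Play $x_t$ and record $y_t$.

The eligible pairs form a compact set, so the minimum exists.

#### 4.2.2 Weight Tilting

In a sweep, the learner sometimes plans for weights $u$ that differ slightly from the actual weights $w$. Fix an integer $I\ge0$. For $j\le m$ and $0\le k\le I$, put
$$\gamma_k=\frac{2^{-k}}M,\qquad q_k=\frac{2^{k-I}}{12m},\qquad J_{jk}(u)=\frac{u+\gamma_k\mathbf e_j}{1+\gamma_k}.$$
Let $\nu_{jk}$ be the law of $J_{jk}(u)$ for $u\sim\nu$.

> **Algorithm 2 (Pareto sweep).** In each round $t$:
> 1. Observe $w_t$. Select the tilt $(j,k)$ with probability $q_k\frac{d\nu_{jk}}{d\nu}(w_t)$, and set $u_t=J_{jk}^{-1}(w_t)$. With the remaining probability, set $u_t=w_t$.
> 2. Choose $(h^t,x_t)\in\mathcal C_t\times\mathcal X$ minimizing $\ell_{u_t,h}(x)$. Break ties using only $u_t$ and earlier rounds.
> 3. Play $x_t$ and record $y_t$, which is scored with $w_t$.

**Proposition 4.4 (Tilts Expose the Active Objective).** *Step 1 is well defined. For almost every $u$, the following holds for all $x\in\mathcal X$, $h\in\mathcal H$ and $k\le I$. If $j$ attains $\max_iu_if_i(x)$, then*
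$$\mathbb E\big[(\ell_{w_t,h}(x)-\ell_{w_t}(x))^2\mid u_t=u\big]\ \ge\ \frac{q_k}{16}\,\min\big\{u_j|h_j(x)-f_j(x)|,\ \alpha\gamma_k\big\}^2 .$$

## 5 Regret Bounds

Write $N=\binom{D+p}{p}$.

**Theorem 5.1 (Single Trade-off).** *Assume B.1–B.3, and let $h^*$ be $(\tau,\varepsilon)$-regular with $\varepsilon\ge1/T$. For every $\eta\ge\varepsilon$, Algorithm 1 satisfies*
$$\mathbb E R(T)\le7\eta T+\frac{C\,p^2\,(5/\tau)^{2p-2}\,DN\log^2(DT)}{\eta}.$$

*Proof Sketch.* The product $\prod_j(\ell-h^t_j)$ lies in a fixed space of dimension at most $N$. If the model was too optimistic at $x_t$, every factor is positive there. At an earlier solution that the model fits well, one factor is small, and (1) stops the others from compensating. A determinant argument limits how often this can happen. Appendix A.4 has the full proof.

**Corollary 5.2 (Explicit Bound).** *Assume B.1–B.3.*

*(a) Let $\rho>0$ and $\delta\in(0,1)$. Run Algorithm 1 with $\varepsilon=1/T$ and $\tau=\rho\delta/(3p\log_2(1+6T))$. For all $\lambda\in[0,\rho]^m$ outside a set of relative volume at most $\delta$,*
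$$\mathbb ER(T)\le Cp\Big(\frac{15\,p\log_2(1+6T)}{\rho\delta}\Big)^{p-1}\sqrt{D\binom{D+p}{p}\,T}\ \log(DT).$$

*(b) With a different tuning, $\mathbb ER(T)=\tilde O_p\big(D^{(p+1)/(2p)}\,T^{1-1/(2p)}\big)$ for every $\lambda$, including $\lambda=0$.*

**Theorem 5.3 (Pareto Sweep).** *Assume B.1–B.2 in the sweep protocol. Put*
$$P=\alpha^{-1}m^{3/2}MD\log(MDT/\alpha),\qquad I=\max\{0,\lfloor\log_2(\sqrt T/P)\rfloor\}.$$
*For all objectives, with no exceptional set, Algorithm 2 satisfies*
$$\mathbb ER_{\rm front}(T)\le C\,\alpha^{-1}m^{3/2}M\,D\sqrt T\,\log^2(MDT/\alpha).$$

*Proof Sketch.* By Proposition 4.4, a model that fits the scalar observations also fits the active objective, up to clipping. The counting argument therefore runs in dimension $mD$ instead of $N$. Large tilts are used rarely enough that every scale costs the same. See Appendix A.5.

**Theorem 5.4 (Lower Bound).** *Let $m,A\ge2$, $T\ge A^m$ and $0\le\rho\le1/(64m^2)$. Take $\mathcal X=[A]^m$ and $\phi(y)=\max_jy_j$. For every learner, even one that knows $\lambda$, there are position-wise additive objectives with values in $[1/4,1]$ such that*
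$$\mathbb ER(T)\ge\tfrac1{256}\sqrt{A^mT}\ \ge\ \tfrac1{256}(D/m)^{m/2}\sqrt T$$
*for at least a $1/24$ fraction of $\lambda\in[0,\rho]^m$. When $\rho=0$, the bound holds at $\lambda=0$.*

**Interpretation.**

1. For fixed $p,\rho,\delta$, the worst-case regret for one trade-off is at most $\tilde O(D^{(p+1)/2}\sqrt T)$. For small $\rho$ and $\delta$ it is at least of order $D^{p/2}\sqrt T$.
2. A sweep can be exponentially easier than one trade-off. For $A=2$ and $m=n$, the instances of Theorem 5.4 force regret $\Omega(2^{n/2}\sqrt T)$. Sweeping the same instances costs $\tilde O(\mathrm{poly}(n)\sqrt T)$.
3. For fixed $m$, $M$ and $\alpha\le1/2$, Theorem 5.3 is optimal up to logarithms. Identical objectives give the loss $\|w\|_\infty f_1$, and linear bandits on the hypercube require regret $\Omega(n\sqrt T)$ for large $T$ (Dani et al., 2007).

**Comparison to prior work.** Singh et al. report regret divided by $K$. The instances in item 2 satisfy their Assumptions A.1–A.4, with singleton subproblems, no overlap and Hamming-Lipschitz constant at most $1$. At $T=2^n$ their corollary would give total regret $\mathrm{poly}(n)2^{n/2}$, whereas Theorem 5.4 forces $2^n/256$. Their statement therefore needs a further hypothesis.

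For additive objectives with $n=Kd$ and fixed $A,m,M,\alpha$, Theorem 5.3 gives $\tilde O(d\sqrt T)$ per subproblem. This is their rate up to logarithms, now for a nonlinear score and without the coordination or refinement terms. Dividing $T$ evaluations among separate runs for a weight set $\mathcal W$, as they do, also costs a factor $\sqrt{|\mathcal W|}$ that the sweep avoids. For $p\ge2$, we know of no earlier $\sqrt T$ bound polynomial in $D$ on arbitrary feasible sets with scalar feedback, in either protocol.

## 6 Conclusion

Scalar feedback supports $\sqrt T$ regret for Tchebycheff scores over exponentially large discrete domains. A generic augmentation suffices for one trade-off, and varying the weights restores linear dependence on $D$.

Three limitations remain. For one trade-off with a worst-case augmentation, including none, we prove only the $T^{1-1/(2p)}$ rate. The single trade-off bounds differ by $\sqrt D$. Finally, the guarantees concern evaluations, and we do not claim that the optimistic step can be computed efficiently.

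## Appendix A: Proofs of the Regret Bounds

### A.1 Notation and Confidence Sets

Let $d_t(h)$ be the prediction of $h$ for round $t$ minus the true loss. Then $|d_t(h)|\le6$, and $d_t$ is $1$-Lipschitz for the norm $\max_j\|h_j\|_\infty$.

Let $\mathcal G_t$ be generated by the earlier rounds and, in a sweep, by $u_t$. In both algorithms $x_t$ is $\mathcal G_t$-measurable. For fixed $h$, define
$$E_t(h)=\sum_{s<t}\mathbb E[d_s(h)^2\mid\mathcal G_s].$$
For a single trade-off this is simply $\sum_{s<t}d_s(h)^2$.

**Lemma A.1.** *With probability at least $1-1/T$, for all $t\le T$ we have $h^*\in\mathcal C_t$, and $E_t(h)\le4\beta$ for every $h\in\mathcal C_t$.*

*Proof.* Fix $h$ and put $Z_s=d_s^2-2\zeta_sd_s$, so that $L_t(h)-L_t(h^*)=\sum_{s<t}Z_s$. We have $|Z_s|\le8|d_s|\le48$ and $\mathbb E[Z_s\mid\mathcal G_s]=\mathbb E[d_s^2\mid\mathcal G_s]$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
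$$\mathbb E[e^{-Z_s/128}\mid\mathcal G_s]\le\exp\big(-\mathbb E[d_s^2\mid\mathcal G_s]/256\big).$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-r}$,
$$L_t(h)-L_t(h^*)\ge\tfrac12E_t(h)-128r\qquad\text{for all }t.$$

Apply this to a $1/T$-net of $\mathcal H$ with at most $(1+6T)^{pD}$ points, taking $r=pD\log(1+6T)+\log T$. Moving to the nearest net point changes $L_t$ by at most $14$ and $E_t/2$ by at most $6$. Since $128r+20\le\beta$, with probability at least $1-1/T$,
$$L_t(h)-L_t(h^*)\ge\tfrac12E_t(h)-\beta\qquad\text{for all }t\le T,\ h\in\mathcal H.$$
Both claims follow from the definition of $\mathcal C_t$. ∎

### A.2 A Counting Lemma

The next lemma is a clipped form of the eluder argument of Russo and Van Roy (2013).

**Lemma A.2.** *Let $W$ be a space of functions on a finite set, with $\dim W\le r$. Let $z_1,\dots,z_k$ be points and $G_1,\dots,G_k\in W$, where $k\le T$. Suppose that, for some $\Gamma\ge1$ and all $i$,*
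$$G_i(z_i)\ge1,\qquad\|G_i\|_\infty\le B,\qquad\sum_{l<i}\min\{1,G_i(z_l)^2\}\le\Gamma .$$
*Then $k\le3\Gamma r\log_2(1+2rB^2T)$.*

*Proof.* We may assume $\dim W=r\ge1$. Choose points $z^1,\dots,z^r$ that maximize the absolute determinant of the evaluation matrix of a basis of $W$, as in Awerbuch and Kleinberg (2004). Cramer's rule gives vectors $\varphi(z)\in[-1,1]^r$ such that $G(z)=\langle\theta_G,\varphi(z)\rangle$, where $\theta_G=(G(z^a))_{a\le r}$.

Distribute the points, in order, among $\lfloor2\Gamma\rfloor+1\le3\Gamma$ buckets. Put $z_i$ in a bucket whose current points contribute less than $1/2$ to the clipped sum for $G_i$. None of those terms is clipped.

For that bucket, let $\Sigma=(2rB^2)^{-1}\mathrm{Id}+\sum_l\varphi(z_l)\varphi(z_l)^\top$, summed over its current points. Then $\theta_{G_i}^\top\Sigma\,\theta_{G_i}\le1$. Cauchy–Schwarz gives $\varphi(z_i)^\top\Sigma^{-1}\varphi(z_i)\ge1$, so inserting $z_i$ at least doubles $\det\Sigma$.

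Bounding the determinant by the trace shows that it grows by a factor of at most $(1+2rB^2T)^r$ overall. Each bucket therefore holds at most $r\log_2(1+2rB^2T)$ points. ∎

### A.3 Generic Regularity

*Proof of Proposition 4.3.* Fix $j$. The true slack
$$\sigma(x)=\phi(\mathbf f(x))-\langle a_j,\mathbf f(x)\rangle-b_j$$
does not depend on $\lambda$. For $\mu\in\mathbb R^m$, let $S(\mu)$ be the least value of $\sigma$ among the minimizers of $\sigma+\langle\mu,\mathbf f\rangle$.

Put $\mu=a_j+\lambda$ and $\mu'=\mu/(1-\tau)$. Then
$$\ell=\sigma+\langle\mu,\mathbf f\rangle+b_j,\qquad\ell-\tau\sigma=(1-\tau)(\sigma+\langle\mu',\mathbf f\rangle)+b_j .$$
So $\ell-\tau\sigma$ has a minimizer with slack $S(\mu')$, and its minimum is at least $\min\ell-\tau S(\mu')$. Rearranging,
$$\sigma(x')\le S(\mu')+\frac{\ell(x')-\min\ell}{\tau}\qquad\text{for all }x'. \tag{2}$$
In particular, $S(\mu)\le S(\mu')$.

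Let $F=\log_2(1+S/\varepsilon)$. If $F(\mu')-F(\mu)\le1$, then $S(\mu')\le2S(\mu)+\varepsilon$. In that case (2) gives (1) for this $j$, at every minimizer $x$ of $\ell$. The difference $F(\mu')-F(\mu)$ is nonnegative, so by Markov's inequality
$$\Pr[F(\mu')-F(\mu)>1]\le\mathbb EF(\mu')-\mathbb EF(\mu)\le\log_2(1+6/\varepsilon)\,\mathrm{TV}(\mu',\mu),$$
where $\mathrm{TV}$ is the total variation distance between the two laws.

Both laws are products. Coordinate $i$ of $\mu$ is uniform on $[a_{ji},a_{ji}+\rho]$, and coordinate $i$ of $\mu'$ is uniform on its dilation, which has length $\rho/(1-\tau)$. The two endpoints move by at most $\frac{\tau}{1-\tau}(2|a_{ji}|+\rho)$ in total. Hence
$$\mathrm{TV}(\mu',\mu)\le\sum_i\frac{\tau(2|a_{ji}|+\rho)}{\rho}\le\frac{3\tau}{\rho}.$$
A union bound over $j$ finishes the proof. ∎

### A.4 Single Trade-off Regret

*Proof of Theorem 5.1.* Failure of Lemma A.1 contributes at most $6\le6\eta T$ to the expected regret, so assume its event holds.

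Put $v_t=\ell_{h^t}(x_t)$ and $g_t=\ell(x_t)-v_t$. The true model is eligible, so $v_t\le\min\ell$, and the regret of round $t$ is at most $g_t$. The sets $\mathcal C_t$ shrink, so $v_t$ is nondecreasing.

Fix $\Delta\in[\eta,6]$, and let $\mathcal T_\Delta=\{t:\Delta<g_t\le2\Delta\}$. For $t\in\mathcal T_\Delta$, write $\sigma_j=\sigma_j^{h^t}$ and define
$$G_t(x)=\prod_{j=1}^p\frac{\ell(x)-h_j^t(x)}{g_t+\sigma_j(x_t)} .$$
Then $G_t(x_t)=1$ and $\|G_t\|_\infty\le(6T)^p$. Every $G_t$ lies in the span of the $p$-fold products of functions from $V+\mathbb R\ell$. This span has dimension at most $N$.

Take $s<t$ in $\mathcal T_\Delta$, and let $\omega=|d_s(h^t)|$. We claim that
$$\min\{1,G_t(x_s)^2\}\le(5/\tau)^{2p-2}\,\omega^2/\Delta^2. \tag{3}$$
This is immediate if $\omega>\Delta$. Otherwise,
$$\ell_{h^t}(x_s)-v_t\le\omega+g_s+v_s-v_t\le3\Delta .$$
Since $\varepsilon\le\Delta$, regularity of $(h^t,x_t)$ gives $\sigma_j(x_s)\le2\sigma_j(x_t)+4\Delta/\tau$. Each factor of $G_t(x_s)$ therefore has absolute value at most
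$$\frac{\omega+\sigma_j(x_s)}{\Delta+\sigma_j(x_t)}\le\frac{5\Delta/\tau+2\sigma_j(x_t)}{\Delta+\sigma_j(x_t)}\le\frac5\tau .$$
Some $j$ has $\sigma_j(x_s)=0$, and that factor has absolute value at most $\omega/\Delta$. This proves (3).

By (3) and Lemma A.1, Lemma A.2 applies with $\Gamma=4\beta(5/\tau)^{2p-2}/\Delta^2$. Using $N\le(D+1)^p$, we get
$$|\mathcal T_\Delta|\le Cp^2(5/\tau)^{2p-2}DN\log^2(DT)/\Delta^2 .$$
Rounds with $g_t\le\eta$ contribute at most $\eta T$. Summing $2\Delta|\mathcal T_\Delta|$ over $\Delta=\eta,2\eta,4\eta,\dots$ completes the proof. ∎

*Proof of Corollary 5.2.* For (a), Proposition 4.3 makes $h^*$ regular outside a set of relative volume $\delta$. Apply Theorem 5.1 with $\eta=p(5/\tau)^{p-1}\sqrt{DN/T}\log(DT)$, which is at least $1/T$.

For (b), every model is $(\varepsilon/6,\varepsilon)$-regular, because slacks are at most $6$. Take $\eta=\varepsilon=(DN\log^2(DT)/T)^{1/(2p)}$. If this exceeds $1$, use $R(T)\le6T$ instead. ∎

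### A.5 Pareto Sweep Regret

*Proof of Proposition 4.4.* If $w=J_{jk}(u)$, then $u_i\le(1+\gamma_k)w_i$ for all $i$. The Dirichlet density at $u$ is therefore at most $(1+\gamma_k)^{M-m}$ times its value at $w$. The inverse map has Jacobian $(1+\gamma_k)^{m-1}$, so $\nu_{jk}\le(1+\gamma_k)^M\nu\le3\nu$.

Since $\sum_{j,k}q_k\le1/6$, the tilt probabilities sum to at most $1/2$. They vanish outside the image of $J_{jk}$, so $u_t$ lies in the simplex. Step 1 is thus well defined.

Restricted to the event that tilt $(j,k)$ is selected, the law of $u_t$ is $q_k\nu$. Restricted to the event of no tilt, it lies between $\nu/2$ and $\nu$. The full law of $u_t$ is at most $7\nu/6$. So, given $u_t$, tilt $(j,k)$ and no tilt each have probability at least $q_k/2$.

Write $\gamma=\gamma_k$. Let $\xi_0$ and $\xi_1$ be the prediction errors of $h$ at $x$ for the weights $u$ and $u+\gamma\mathbf e_j$. The error at $J_{jk}(u)$ is $\xi_1/(1+\gamma)$. The conditional expectation in the proposition is therefore at least
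$$\frac{q_k}2\Big(\xi_0^2+\frac{\xi_1^2}4\Big)\ge\frac{q_k}{16}(|\xi_0|+|\xi_1|)^2 .$$

Because $j$ is active at $u$, the true loss at $u+\gamma\mathbf e_j$ is $(u_j+\gamma)f_j(x)=\ell_u(x)+\gamma f_j(x)$. The predicted loss is $\max\{\ell_{u,h}(x),(u_j+\gamma)h_j(x)\}$. There are two cases.

- If the first entry attains the maximum, then $\xi_0-\xi_1=\gamma f_j(x)\ge\alpha\gamma$.
- Otherwise, $|\xi_1|=(u_j+\gamma)|h_j(x)-f_j(x)|$.

In both cases $|\xi_0|+|\xi_1|\ge\min\{u_j|h_j(x)-f_j(x)|,\alpha\gamma\}$. ∎

*Proof of Theorem 5.3.* If $P>\sqrt T$, then $R_{\rm front}(T)\le T\le P\sqrt T$. So assume $P\le\sqrt T$. Failure of Lemma A.1 contributes at most $1$, and we work on its event.

Put $g_t=\ell_{u_t}(x_t)-\ell_{u_t,h^t}(x_t)$. Optimism gives $\ell_{u_t}(x_t)-\min\ell_{u_t}\le g_t$. The regret of round $t$ is then at most $g_t+2\|w_t-u_t\|_\infty$.

*Cost of tilting.* Tilt $(j,k)$ has probability $q_k$ and moves the weights by at most $\gamma_k$. Hence
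$$\mathbb E\sum_t2\|w_t-u_t\|_\infty\le2Tm\sum_kq_k\gamma_k\le(I+1)2^{-I}T. \tag{4}$$

*Cost of optimism.* For each $(u,x)$, fix an index $j(u,x)$ attaining $\max_iu_if_i(x)$. Let $\Delta_k=\alpha\gamma_k$. On the finite set of visited pairs $(u_s,x_s)$, define
$$G_t(u,x)=\frac{u_j\,(f_j(x)-h^t_j(x))}{\Delta_k},\qquad j=j(u,x).$$
These functions lie in a common space of dimension at most $mD$, and they are bounded by $1/\Delta_k\le M\sqrt T/\alpha$. Also $G_t(u_t,x_t)\ge g_t/\Delta_k$, because $\ell_{u,h}\ge u_jh_j$. Proposition 4.4 and Lemma A.1 give
$$\sum_{s<t}\min\{1,G_t(u_s,x_s)^2\}\le\frac{16\,E_t(h^t)}{q_k\Delta_k^2}\le\frac{768\,\beta\,mM^2\,2^{k+I}}{\alpha^2}.$$
By Lemma A.2, at most $C2^{k+I}P^2$ rounds have $g_t\ge\Delta_k$.

If $k$ is the least index with $g_t\ge\Delta_k$, then $g_t\le2^{1-k}$. If there is no such index, then $g_t\le2^{-I}$. Therefore
$$\sum_tg_t\le2^{-I}T+C(I+1)2^IP^2 .$$
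Add (4) and use $\sqrt T/(2P)\le2^I\le\sqrt T/P$. The expected regret is at most $CP\sqrt T\log T$. ∎

### A.6 Lower Bound

*Proof of Theorem 5.4.* We hide one good solution, as in Auer et al. (2002). Random additive terms mask what the augmentation would reveal about it.

Let $\eta=\frac1{16}\sqrt{A^m/T}$. Draw $x^\circ$ uniformly from $[A]^m$. Independently, draw $c_i(v)$ uniformly from $[0,\eta/(8m)]$ for each $i\le m$ and $v\in[A]$. Define
$$f_j(x)=\tfrac12-\eta\,\mathbf 1[x_j=x_j^\circ]-\sum_ic_i(x_i)\in[\tfrac14,1].$$
Fix $\lambda$, and note that $\|\lambda\|_1\le1/(64m)$. The loss is
$$\ell(x)=\frac{1+\|\lambda\|_1}2-\eta\,\mathbf 1[x=x^\circ]-\sum_i\theta_i(x_i),$$
where
$$\theta_i(v)=(1+\|\lambda\|_1)c_i(v)+\eta\lambda_i\mathbf 1[v=x_i^\circ].$$
The sum $\sum_i\theta_i(x_i)$ lies in $[0,\eta/2]$. So every $x\ne x^\circ$ has regret between $\eta/2$ and $3\eta/2$. Observations are Bernoulli with mean $\ell(x)\in[1/4,3/4]$.

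We compare three laws of the interaction, each averaged over $c$:

- $\mathbb P_{x^\circ}$ is the actual law.
- $\mathbb P'_{x^\circ}$ omits the shifts $\eta\lambda_i$ from $\theta$.
- $\mathbb P_0$ also omits the term $\eta\mathbf 1[x=x^\circ]$, and does not depend on $x^\circ$.

Each shift moves a uniform variable of width at least $\eta/(8m)$. Hence $\mathrm{TV}(\mathbb P_{x^\circ},\mathbb P'_{x^\circ})\le8m\|\lambda\|_1\le1/8$.

Let $T(x)$ count the plays of $x$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P'_{x^\circ})\le\frac{16}3\eta^2\,\mathbb E_0T(x^\circ)$, whose average over $x^\circ$ is at most $1/48$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P'_{x^\circ})$ is below $1/8$.

At most one solution can have $T(x)>T/2$, so the average of $\mathbb P_0[T(x^\circ)>T/2]$ is at most $A^{-m}\le1/4$. Under the actual law, then, $T(x^\circ)\le T/2$ with probability at least $1/2$. For every $\lambda$, the regret averaged over $\mathbf f$ is at least $\eta T/8$.

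The law of $\mathbf f$ does not depend on $\lambda$. So some fixed $\mathbf f$ has expected regret at least $\eta T/8$ on average over $\lambda$. Regret never exceeds $3\eta T/2$, so its expectation is at least $\eta T/16=\sqrt{A^mT}/256$ for at least a $1/24$ fraction of $\lambda$. Finally, $D\le mA$. ∎
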